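# Norm-Bounded Transformers Need Exactly One Attention Layer per Lloyd Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Chen, Cao, Fan and Liu (2025) approximate $\tau$ iterations of Lloyd's algorithm with a softmax Transformer of depth $\tau(3+3k)$. Transformers compress many sequential computations to logarithmic depth, so one may hope to do much better. We show that, under a norm bound, the optimal number of attention layers is exactly $\tau$. For every $\tau\ge2$ we construct a distribution of well-separated sub-Gaussian clustering problems on $N$ points that Lloyd's algorithm solves almost exactly in $\tau$ iterations. A Transformer with $\tau$ attention layers and polylogarithmic norm does the same. With $\tau-1$ attention layers, every Transformer of norm $N^{o(1)}$ is asymptotically no better than putting all points in one cluster. The lower bound is unconditional. It allows unmasked and arbitrarily sharp attention, and any width, number of heads, positional encoding and amount of pretraining. It extends to $\tau$ as large as $(\log N)^{1/20}$.

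## 1. Introduction

A common way to explain what a pretrained Transformer can infer is to exhibit weights that run a classical algorithm. He et al. (2025) do this for clustering mixtures. They match softmax attention with the two steps of Lloyd's algorithm, and then inherit its statistical guarantees from Lu and Zhou (2016). Their network spends $3+3k$ layers on each iteration, where $k$ is the number of clusters.

Such a construction does not tell us whether the depth is needed. A Lloyd iteration computes $k$ averages, while an attention layer computes a separate average for every token and every head. This extra power lets Transformers follow $\tau$ pointers in $O(\log\tau)$ layers (Sanford et al., 2024). A pretrained network is also free to find the clusters by some other algorithm.

We prove that, in the worst case, these freedoms do not save even one attention layer. Our example rests on two facts about a rare Gaussian cluster in high dimension:

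1. *Given a direction correlated with its center*, one average finds the center, and the center can point to the next cluster.
2. *Without such a direction*, its points look like noise, so a norm-bounded network cannot work on later clusters in advance.

**Contributions.**

1. We show that $\tau-1$ attention layers cannot match the clustering accuracy of $\tau$ Lloyd iterations (Theorem 3.3). This holds already for $k=2$, with diverging signal-to-noise ratio and a large margin in every assignment.
2. We give a matching construction in the architecture of He et al., with $\tau$ attention layers, $k$ heads and polynomial norm (Theorem 3.1).
3. We show that a polynomial norm restriction is necessary in our example. We also show that one un-normalized attention layer can do the work of arbitrarily many softmax layers (Proposition 3.4).

### 1.1 Related Works

**Transformers that run clustering algorithms.** Chen, Wu and Fang (2025) approximate $\tau$ EM steps with $O(\tau)$ layers, a constant number of heads and polynomial dependence on the dimension. Clarkson et al. (2025) realize one Lloyd iteration exactly with one encoder–decoder block, and Park et al. (2026) reduce its width. These are upper bounds, and all have depth linear in $\tau$. Theorem 3.1 is a variant of these constructions. Our main contribution is the lower bound.

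**Limits of shallow Transformers.** Liu et al. (2022) and Sanford et al. (2024) give logarithmic-depth shortcuts, with depth lower bounds that rest on complexity conjectures. Chen, Peng and Wu (2024) prove unconditional bounds for causally masked networks of limited width. Their hard task has a logarithmic-depth solution without the mask. They also show that polynomial size bounds for general unmasked networks would imply new circuit lower bounds. We restrict the norm instead of the size.

**Sources of the method.** Hahn (2020) applied restrictions to hard attention, and Hao et al. (2022) placed hard attention in $\mathsf{AC}^0$. We use Maurey's sampling argument (Pisier, 1981) and Håstad's switching lemma. The passage from small to large planted sets through gates of fan-in two is due to Rossman (2008). Viewing biased coins as a random restriction comes from work on the coin problem (Cohen et al., 2014). Chains of hidden directions go back to Nemirovski (1994) in parallel optimization. What we add is the hard mixture and an induction that loses exactly one direction per attention layer.

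**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ denotes an absolute constant. Limits are taken as $N\to\infty$, and "with high probability" means with probability $1-o(1)$.

**Organizations.** Section 2 defines the networks and the hard distribution. Section 3 states the results and explains the proof. Section 4 discusses their scope. The appendices contain complete proofs.

## 2. Comparing Transformers with EM

### 2.1 The Transformer Architecture

For $H=[h_1,\dots,h_N]\in\mathbb R^{D\times N}$, the layers of He et al. are
$$\mathrm{Attn}(H)=H+\sum_{m=1}^M V_mH\,\mathrm{softmax}\big((Q_mH)^\top K_mH\big),\qquad \mathrm{FC}(H)=H+W_2\,\mathrm{ReLU}(W_1H),$$
with softmax applied to each column. A Transformer alternates these layers and ends with a linear read-out. We take the read-out to be token-wise, that is, $\tilde W_1=I_N$ in their notation. A Transformer+ may also use un-normalized attention layers, which omit the softmax.

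The *norm* of the network is the maximum over layers of
$$\max_m\max\{\|Q_m\|,\|K_m\|\}+\sum_m\|V_m\|+\|W_1\|+\|W_2\|,$$
plus the norms of the read-out matrices. When counting *attention layers*, we omit those in which all $V_m=0$.

Our lower bound applies to a larger class.

**Definition 2.1.** A network in $\mathcal T(L,B)$ receives points $X_1,\dots,X_N$ and initial centroids $\hat\mu^{(0)}$. It computes
$$h_i^0=\Phi_i^0(X_i,\hat\mu^{(0)}),\qquad h_i^\ell=\Phi_i^\ell\big(\mathrm{Attn}_\ell(H^{\ell-1})_i\big)\quad(\ell\in[L])$$
and outputs $H^L$, subject to the following conditions.

- Each $\Phi_i^0$ is measurable, with $\|h_i^0\|\le B(1+\|X_i\|+\max_a\|\hat\mu_a^{(0)}\|)$.
- For $\ell\ge1$, each $\Phi_i^\ell$ is $B$-Lipschitz, with $\|\Phi_i^\ell(0)\|\le B$.
- In each layer, $\|Q_m\|\le B$, $\|K_m\|\le B$ and $\sum_m\|V_m\|\le B$.

The dimensions and the numbers of heads are arbitrary.

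The context-augmented input of He et al. consists of the data, the initial centroids and memberships, positional vectors, a constant row and zero padding. It is an admissible choice of $\Phi^0$. Hence their Transformers of depth $\bar L$ and norm $b$, with at most $L$ attention layers, lie in $\mathcal T(L,(2b)^{2\bar L+1})$.

### 2.2 The Learning Problem and Lloyd's Algorithm

In the class $\Theta_{GM}$ of He et al., $X_i=\mu_{z_i}+\omega_i\in\mathbb R^d$. The $\omega_i$ are i.i.d., centered and $\sigma$-sub-Gaussian. The $k$ centers are $\Delta$-separated, and each cluster has at least $\alpha N$ points. Writing $P_1(z)$ for the one-hot matrix of $z$, the loss of an output $\hat P\in\mathbb R^{k\times N}$ is
$$\mathcal L(\hat P,z)=\min_{\pi\in\mathcal S_k}\frac1N\|\hat P-P_1(\pi(z))\|_{1,1}.$$

Lloyd's algorithm starts from $\hat\mu^{(0)}$. It lets $\hat z_i^{(\ell)}$ be the index of the centroid in $\hat\mu^{(\ell)}$ nearest to $X_i$. It then lets $\hat\mu_a^{(\ell+1)}$ be the mean of the points with $\hat z_i^{(\ell)}=a$.

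### 2.3 The Pretraining Distribution

We take $k=2$ and give the smaller cluster weight $p=N^{-\varepsilon}$. We treat two regimes together:

- **(I)** $\tau\ge2$ and $\varepsilon\in(0,1)$ are arbitrary constants.
- **(II)** $2\le\tau\le(\log N)^{1/20}$ and $\varepsilon=1-1/\tau$.

The proof uses the integers
$$q_{\tau-1}=\lceil6/\varepsilon\rceil,\qquad q_{\ell-1}=\Big\lceil\frac{(2-\varepsilon)q_\ell+4}{\varepsilon}\Big\rceil,\qquad \kappa=2q_0+\lceil100/\varepsilon\rceil.\tag{1}$$
Thus $\kappa\ge\max\{\tau,2q_\ell,100/\varepsilon\}$. In regime (I), $\kappa$ is a constant. In regime (II), $\kappa=O(\tau)$, because $((2-\varepsilon)/\varepsilon)^{\tau-1}\le e^2$. Set
$$\lambda=2^{\kappa^4}\lceil\log N\rceil^2,\quad a_t=\lambda^{t+2},\quad A=a_\tau,\quad d=A^9,\quad p_t=\frac{d^{3t+3}}N\ \ (0\le t<\tau),\quad p_\tau=p.$$
The dimension $d$ is polylogarithmic in $N$ in regime (I), and is $\exp(O((\log N)^{1/4}))$ in regime (II).

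**Definition 2.2 (The chain distribution).** Draw independent $v_{-1},\dots,v_{\tau+1}\sim\mathcal N(0,I_d/d)$ and put
$$\nu_t=a_t(v_t+v_{t+1}),\qquad -1\le t\le\tau.$$
Let $X^{(0)}$ have $N$ independent $\mathcal N(0,I_d)$ columns. For $0\le t\le\tau$, obtain $X^{(t+1)}$ from $X^{(t)}$ by overwriting each column, independently with probability $p_t$, with a fresh $\mathcal N(\nu_t,I_d)$ vector. Such a column has *type $t$*. Columns that are never overwritten form the *bulk*.

The instance has independent labels with $\mathbb P(z_i=2)=p$, and
$$X_i=X_i^{(\tau)}+\nu_\tau\mathbf 1_{z_i=2},\qquad \hat\mu_1^{(0)}=0,\qquad \hat\mu_2^{(0)}=\nu_{-1}.$$

The noise is therefore standard Gaussian apart from a few small clusters, which lead from the initial centroid to the second true center.

## 3. Theoretical Results

### 3.1 The Approximation Bound

**Theorem 3.1.** Let $R\ge1\ge\gamma>0$. There is a Transformer of depth $2\tau+1$ with $\tau$ attention layers, $k$ heads, $D\le Ckd$ and norm at most $C(kdR/\gamma)^C\log N$ that outputs exactly $P_1(\hat z^{(\tau)})$ whenever:

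- $\max_i\|X_i\|\le R$, and no cluster of $\hat z^{(0)},\dots,\hat z^{(\tau-1)}$ is empty;
- in iterations $1,\dots,\tau$, the two smallest squared distances from each point to the centroids differ by at least $\gamma$.

**Remark 1.** Some margin is necessary for an exact statement, since the network is continuous and Lloyd's assignments are not. Under the margin condition, the factor $k$ in the depth and the factor $C^d$ in the norm of He et al. both disappear.

### 3.2 The Matching Lower Bound

The chain distribution is easy for Lloyd's algorithm.

**Proposition 3.2.** With high probability, the instance belongs to $\Theta_{GM}$ with $k=2$, $\alpha=p/2$ and $\Delta/\sigma=\lambda/2$. Moreover,
$$\mathcal L\big(P_1(\hat z^{(\tau)}),z\big)\le\frac{4d^{3\tau}}N=o(p),\qquad \hat z^{(\tau+1)}=z,$$
and the conditions of Theorem 3.1 hold with $R=2\sqrt d$ and $\gamma=1$. In particular, a network in $\mathcal T(\tau,d^C)$ attains this loss.

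Removing one attention layer destroys the guarantee.

**Theorem 3.3 (Main result).** In either regime, every network $T\in\mathcal T(\tau-1,N^{1/\kappa^7})$ satisfies, with high probability over the chain distribution,
$$\mathcal L\big(T(X,\hat\mu^{(0)}),z\big)\ge(2-o(1))\,p.$$
The $o(1)$ terms, in the loss and in the probability, are uniform in $T$.

**Remark 2.** Putting all points in one cluster has loss $(2+o(1))p$. In regime (I), one attention layer thus separates a loss of $\mathrm{polylog}(N)/N$ from the trivial loss $2N^{-\varepsilon}$, with $\varepsilon$ as small as we like. The instance satisfies $\Delta/(\sigma\log(k/\alpha))\to\infty$, the condition under which He et al. state their minimax lower bound.

**Remark 3.** By uniformity, the theorem covers any network in the class that is chosen independently of the test instance. This includes the empirical risk minimizer for any number of pretraining instances.

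The next result shows that the restrictions on the class are needed.

**Proposition 3.4.** In regime (I) with $\varepsilon<1/2$, each of the following networks has zero loss with high probability, using one attention layer and depth three:

- a Transformer of norm $O(N^\varepsilon)$;
- a Transformer+ of norm $\mathrm{polylog}(N)$.

**Remark 4.** For these instances, the least norm that saves an attention layer is therefore $N^{\Theta(1)}$. Also, since $\tau$ is arbitrary, no fixed number of softmax layers of norm $N^{o(1)}$ can replace one un-normalized layer in clustering.

### 3.3 The Proof Ideas

#### 3.3.1 From Softmax to Selection

A softmax average can be estimated by sampling tokens, and each sample is the maximizer of a randomly perturbed score. The number of samples depends on the norm, but not on the width or the number of heads. This leads to the following model, in which $S=\lceil N^{1/\kappa^4}\rceil$.

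**Definition 3.5.** A *selection network* has at most $\kappa$ rounds. Token $i$ starts with the *view* $Y_i^0=\psi_i(X_i)$. In round $\ell$, each token $i$ and slot $a\in[S]$ assign to each token $j$ a score $s^\ell_{i,a,j}(Y_i^{\ell-1},Y_j^{\ell-1})$. The maps $\psi_i$ and the scores are arbitrary measurable functions. For $n\in[N]$, define the *selection*
$$Z^\ell_{i,a,n}=(Y_i^{\ell-1},\,j,\,Y_j^{\ell-1}),$$
where $j$ is the first maximizer of the score in $[n]$. The new view is $Y_i^\ell=(Z^\ell_{i,a,N})_{a\le S}$.

The *gates* of round $0$ are the $Y_i^0$. The gates of round $\ell\ge1$ are its selections and the prefixes $(Z^\ell_{i,a',N})_{a'\le a}$ of its views.

There are at most $N^3$ gates. Each gate of a positive round is a function of at most two earlier gates. For example, $Z^\ell_{i,a,n}$ is determined by $Z^\ell_{i,a,n-1}$ and $Y_n^{\ell-1}$.

#### 3.3.2 The Proof Sketch of Theorem 3.3

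Fix $v_{-1}$ and $v_0$, which determine the initialization. The *level-$\ell$ experiment* starts from $X^{(\ell)}$. Each position independently receives at most one *candidate*. For $\ell\le t\le\tau$, it receives a fresh $\mathcal N(\nu_t,I_d)$ candidate with probability $2p_t$. Each candidate has a Boolean *switch*, and turning the switch on overwrites that column with the candidate. Every gate becomes a function of the switches.

**Lemma 3.6.** Let $0\le\ell\le\tau-1$. For every selection network, with probability at least $1-N^4p^{q_\ell}$, every gate of round at most $\ell$ depends on at most $q_\ell$ switches of the level-$\ell$ experiment.

After $\ell$ rounds, then, each token is affected by only a few points of types $\ell$ and higher.

For the induction, consider a few points of types at least $\ell+1$. They are linked to the earlier data only through $v_{\ell+1}$. Cutting this link moves the center $\nu_\ell$ very slightly, which amounts to slightly biasing the switches of type $\ell$. By the induction hypothesis, each score in round $\ell+1$ reads few of those switches. The switching lemma then shows that a few selections barely notice the bias. Once the link is cut, the later points behave like fresh noise, and fresh noise rarely affects a gate.

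## 4. Discussions

**Limitations.** **(1)** The hard instance is imbalanced and comes with its own initialization. It violates the assumption $(\Delta/\sigma)\sqrt{\alpha/(1+kd/N)}\gg\sqrt k$ in the pretraining theorem of He et al. Our bound limits their simulation theorem, and any extension of their statistical guarantee to all well-separated instances that Lloyd's algorithm solves. It does not say that balanced mixtures need depth. **(2)** The norm must be below a small power of $N$. This includes Theorem 3.1, but not the allowance $C^d$ of He et al. **(3)** We determine the number of attention layers exactly. The total depth in their architecture lies between $\tau$ and $2\tau+1$.

**Future Works.** It would be interesting to obtain the exact count when the noise is exactly Gaussian and $k$ equals the number of components. It is also open whether the bound holds for $\tau$ of order $\log N$.

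## A. Theoretical Background

Throughout the analysis of the chain distribution, $N$ is large, with a threshold that does not depend on the network.

Since $\kappa=O((\log N)^{1/20})$, the quantities $d^{3\tau+3}$, $2^{O(\kappa^4)}$ and $\log N$ are all $\exp(O((\log N)^{1/3}))$. They are therefore smaller than any fixed positive power of $N^{1/\kappa^7}$, of $1/p$ and of $pN$. We use this without further comment. In particular, $\sum_tp_t\le2p$.

A *$\delta$-restriction* leaves each Boolean variable free independently with probability $\delta$, and fixes the others uniformly at random.

**Lemma A.1 (Switching lemma; Håstad, 1986, in the form of Thapen, 2022, Lemma 1).** Consider an ordered list of conjunctions, each with at most $r$ literals, and let $\delta<1/9$. Except with probability $(9\delta r)^t$, its canonical decision tree under a $\delta$-restriction has depth less than $t$.

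The canonical tree repeatedly queries the free variables of the first conjunction not yet falsified, and stops when that conjunction is satisfied. It therefore identifies the first satisfied conjunction.

**Lemma A.2.** Let the inputs of a selection network be functions of Boolean variables. Suppose every view of round less than $\ell$ depends on at most $w$ variables. Under a $\delta$-restriction with $\delta<1/9$, a given selection of round at most $\ell$ has a decision tree of depth less than $t$, except with probability $(18\delta w)^t$.

*Proof.* Consider a selection $Z_{i,a,n}$. For each $j\le n$, form one conjunction for each assignment to the at most $2w$ variables that determine the preceding views of $i$ and $j$. Each conjunction fixes a score. Sort the conjunctions by decreasing score, breaking ties by increasing $j$. The first satisfied conjunction determines the selection, so Lemma A.1 applies. ∎

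**Lemma A.3 (Sampling).** Let $B=N^{1/\kappa^7}$ and $1\le L\le\kappa$. Fix $T\in\mathcal T(L,B)$ and the initial centroids. There is a random $L$-round selection network, with each $\psi_i$ the identity, and functions $\hat h_i$ of its final views $Y_i^L$, with the following property. For each input with $1+\max_i\|X_i\|+\max_a\|\hat\mu_a^{(0)}\|\le B$, with high probability
$$\max_i\|h_i^L-\hat h_i\|=o(1/\log N).$$

*Proof.* Put $\hat h_i^0=h_i^0$. In layer $\ell$, let $\beta=\sum_m\|V_m\|$. If $\beta=0$, no sampling is needed. Otherwise, independently for each token $i$ and slot $a$, draw a head $m_a$, choosing $m$ with probability $\|V_m\|/\beta$. Give token $j$ the score
$$\langle Q_{m_a}\hat h_j^{\ell-1},K_{m_a}\hat h_i^{\ell-1}\rangle+G_{\ell,i,a,j},$$
where the $G$'s are independent standard Gumbel variables. The maximizer $j_a$ follows the softmax distribution of head $m_a$. Define
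$$\hat h_i^\ell=\Phi_i^\ell\Big(\hat h_i^{\ell-1}+\frac1S\sum_{a=1}^S\frac{\beta V_{m_a}}{\|V_{m_a}\|}\hat h_{j_a}^{\ell-1}\Big).$$
Once the heads and Gumbel variables are fixed, this is a function of $Y_i^\ell$. Take $\hat h_i=\hat h_i^L$.

By induction, $h_i^\ell$ and $\hat h_i^\ell$ have norm at most $B^{3\ell+2}$. All layer inputs thus have norm at most $R=B^{3L-1}$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. On such inputs, an exact layer is therefore Lipschitz in the maximum column norm with constant
$$B\big(1+B(1+4B^2R^2)\big)\le B^{9L}.$$

Given the earlier rounds, the $S$ summands are i.i.d. and have norm at most $BR$. Their mean is the exact attention term evaluated at $\hat H^{\ell-1}$. The sampling error has expected norm at most $BR/\sqrt S$. By McDiarmid's inequality, it exceeds $BR(1+\log N)/\sqrt S$ with probability at most $e^{-(\log N)^2/2}$.

After a union bound over tokens and layers, each layer adds error at most $B^{9L}/\sqrt S$. The total error is at most
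$$LB^{9L^2}/\sqrt S\le\kappa N^{9/\kappa^5-1/(2\kappa^4)}=o(1/\log N).\qquad∎$$

A *probe* of size $q$ consists of vectors $y_1,\dots,y_q$ and a uniformly random tuple $b=(b_1,\dots,b_q)$ of distinct positions, with $b$ independent of everything else. For $U\subseteq[q]$, let $X^U$ be $X$ with column $b_s$ replaced by $y_s$ for each $s\in U$. The probe is *pivotal* for a gate $f$ at $X$ if the function $U\mapsto f(X^U)$ depends on all $q$ coordinates.

**Lemma A.4.** Suppose $X_1,\dots,X_N,y_1,\dots,y_q$ are i.i.d. and $1\le q\le\kappa$. For every gate $f$, the probe is pivotal with probability at most $N^{1/\kappa-q}$.

*Proof.* Draw two independent copies $X_j^0,X_j^1$ of each column and a uniform $\xi\in\{0,1\}^N$. Setting $X_j=X_j^{\xi_j}$ and $y_s=X_{b_s}^{1-\xi_{b_s}}$ gives the required law. Fix the copies, so that the gates are functions of $\xi$.

Let $\delta_0=N^{-1/(3\kappa^3)}$ and $w=12\kappa^4$, so that $\delta_0^{w/2}=N^{-2\kappa}$. We apply two successive $\delta_0$-restrictions for each of the $L\le\kappa$ rounds. Suppose all gates of rounds below $\ell$ depend on at most $w$ free variables, as is true for $\ell=1$.

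- After the first restriction, all selections of round $\ell$ have trees of depth less than $w$, except with probability $N^3(18\delta_0w)^w\le N^{3-2\kappa}$. Each gate of this round then depends on at most $S2^w\le\delta_0^{-1/2}$ variables.
- After the second restriction, each of these gates retains at most $w$ variables, except with probability $N^3\delta_0^{w/2}=N^{3-2\kappa}$.

At the end, $f$ depends on at most $w$ free variables, except with probability $2\kappa N^{3-2\kappa}$.

Complete the restriction uniformly to obtain $\xi$. The set of free variables is independent of $(\xi,b)$ and contains all of $b$ with probability $\delta_0^{2Lq}$. If $b$ is pivotal and entirely free, then the restricted $f$ depends on every $b_s$. Hence
$$\delta_0^{2Lq}\,\mathbb P(\text{pivotal})\le(w/N)^q+2\kappa N^{3-2\kappa}.$$
The claim follows from $\delta_0^{-2Lq}\le N^{2/(3\kappa)}$. ∎

## B. Omitted Proofs

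### B.1 Proof of Theorem 3.1

We maintain coordinates $u_{a,i}$ that equal $0$ if point $i$ currently belongs to cluster $a$, and are at least $1$ otherwise. Initially, the linear function $1-P_1(\hat z^{(0)})_{a,i}$ of the input plays this role. The constant row supplies all biases.

**The centroid step.** In layer $2\ell-1$, head $a$ gives token $j$ the logit $-u_{a,j}\log(100NR^2/\gamma)$. It writes the weighted mean of the $X_j$ into an empty block $c_a$. Points outside cluster $a$ have total weight at most $\gamma/(100R^2)$, so $\|c_a-\hat\mu_a^{(\ell)}\|\le\gamma/(50R)$. This changes each squared distance by at most $\gamma/8$.

**The assignment step.** Let $\chi$ be a piecewise linear function within $\gamma/(8d)$ of $x^2$ on $[-2R,2R]$. It needs $O(R\sqrt{d/\gamma})$ ReLU units. The FC part of layer $2\ell-1$ writes
$$s_{a,i}=\sum_{r=1}^d\chi(X_{i,r}-c_{a,r}),$$
and clears $c$ and $u$ using $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. Each $s_{a,i}$ is within $\gamma/4$ of $\|X_i-\hat\mu_a^{(\ell)}\|^2$.

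Layer $2\ell$ has no attention. It clears $s$ and writes
$$u_{a,i}=\frac2\gamma\sum_{a'}\mathrm{ReLU}(s_{a,i}-s_{a',i}).$$
The margin condition restores the invariant for $\hat z^{(\ell)}$.

The last layer writes $\mathrm{ReLU}(1-u_{a,i})$, which is the required output. The FC matrices have dimensions and entries polynomial in $kdR/\gamma$, which gives the norm bound. ∎

### B.2 Proof of Proposition 3.2

With high probability, no point has both label 2 and a non-bulk column in $X^{(\tau)}$. Indeed, the expected number of such points is at most $2pd^{3\tau}=o(1)$. **For all high-probability statements about the data, we may therefore take $X=X^{(\tau+1)}$, with the second cluster consisting of the points of type $\tau$.**

Write each point as its component center plus a standard Gaussian vector $g_i$. Standard Gaussian and binomial tail bounds give the following with high probability.

- For all $s,t$, $|\langle v_s,v_t\rangle-\mathbf 1_{s=t}|\le d^{-1/3}$.
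- For all $i,t$, $\|X_i\|\le2\sqrt d$ and $|\langle g_i,\nu_t\rangle|\le\|\nu_t\|\log N$.
- Each type $t$ has $(1+o(1))p_tN$ points.
- The mean of the $g_i$ over each type, and over the bulk, has norm $O(1/d)$.

Since $4A^2d^{-1/3}\le1$, the following hold up to an additive error of $1$:
$$\|\nu_t\|^2=2a_t^2,\qquad\langle\nu_t,\nu_{t+1}\rangle=\lambda a_t^2,\qquad\langle\nu_s,\nu_t\rangle=0\quad(|s-t|\ge2).\tag{2}$$

**Membership in $\Theta_{GM}$.** Given the directions, a column of $X^{(\tau)}$ is $W+g$, where $W\in\{0,\nu_0,\dots,\nu_{\tau-1}\}$ is independent of $g$. In Definition 2.2, take $\mu_1=\mathbb EW$, $\mu_2=\mu_1+\nu_\tau$ and $\omega=g+W-\mathbb EW$.

By Hoeffding's lemma, $\omega$ is sub-Gaussian with variance proxy $1+\max_{t<\tau}\|\nu_t\|^2\le4a_{\tau-1}^2$. We may thus take $\sigma=2a_{\tau-1}$ and $\Delta=a_\tau$. Both clusters have at least $pN/2$ points with high probability.

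**The trajectory.** We claim that, for $0\le\ell\le\tau+1$,
$$\|\hat\mu_1^{(\ell)}\|=O(1/d),\qquad\|\hat\mu_2^{(\ell)}-\nu_{\ell-1}\|=O(1/d).\tag{3}$$
This is true for $\ell=0$. Under (3), a point with component center $\nu$ satisfies
$$\|X_i-\hat\mu_1^{(\ell)}\|^2-\|X_i-\hat\mu_2^{(\ell)}\|^2=2\langle\nu,\nu_{\ell-1}\rangle-(2+o(1))a_{\ell-1}^2.$$
By (2), this is at least $a_{\ell-1}^2$ for types $\ell-1$ and $\ell$, and at most $-a_{\ell-1}^2$ for all other points. So the second cluster of $\hat z^{(\ell)}$ consists exactly of those two types, where types $-1$ and $\tau+1$ are empty.

For $\ell\le\tau$, type $\ell$ makes up all but an $O(d^{-3})$ fraction of that cluster. The bulk makes up all but an $O(p)$ fraction of the other. This proves (3) for $\ell+1$.

Thus $\hat z^{(\tau)}$ errs only on type $\tau-1$, which has at most $2d^{3\tau}$ points, and $\hat z^{(\tau+1)}=z$. All clusters are nonempty and all margins exceed 1. Finally, in B.1 each attention layer is followed by at most three FC layers before the next attention layer or the read-out. That network therefore lies in $\mathcal T(\tau,d^C)$. ∎

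### B.3 Proof of Lemma 3.6

A *level-$\ell$ probe* has $y_s=\nu_{t_s}+g_s$, with fixed types $t_s\in\{\ell,\dots,\tau\}$ and fresh standard Gaussian vectors $g_s$. Let $(\mathrm J_\ell)$ denote the conclusion of Lemma 3.6. We prove it together with the following statement.

> $(\mathrm P_\ell)$ For every selection network, every gate $f$ of round at most $\ell$, and every level-$\ell$ probe of size $1\le q\le2q_\ell$,
> $$\mathbb P(\text{pivotal for }f\text{ at }X^{(\ell)})\le N^{\varepsilon/8-q}+2^qN^{-(2-\varepsilon)q_\ell}.$$

A probe can be pivotal for $Y_i^0$ only if $q=1$ and $b_1=i$. This proves $(\mathrm P_0)$, and also handles gates of round 0 at every level.

#### Part 1: $(\mathrm P_\ell)$ implies $(\mathrm J_\ell)$

Call a set of candidates pivotal for $f$ if, with all other switches off, $f$ depends on each switch in the set. Each position has a candidate with probability at most $4p$. Summing over positions and types, the expected number of pivotal sets of size $q\le2q_\ell$ is at most
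$$(4pN)^q\big(N^{\varepsilon/8-q}+2^qN^{-(2-\varepsilon)q_\ell}\big)\le8^\kappa\big(N^{\varepsilon/8}p^q+p^{q_\ell}\big).$$
Consequently, for $1\le s\le q_\ell$,
$$\mathbb P\big(f\text{ has a pivotal set of size in }[s,2q_\ell]\big)\le N^{\varepsilon/4}p^s.\tag{4}$$

Suppose some gate of round at most $\ell$ depends on more than $q_\ell$ switches, and take the earliest such gate. It is a function of at most two earlier gates, so it depends on at most $2q_\ell$ switches. Since it ignores all the others, these switches form a pivotal set. Applying (4) with $s=q_\ell$ to at most $N^3$ gates proves $(\mathrm J_\ell)$.

#### Part 2: $(\mathrm J_\ell)$ implies $(\mathrm P_{\ell+1})$

Let $\ell\le\tau-2$. Fix a gate $f$ of round between $1$ and $\ell+1$, and consider a level-$(\ell+1)$ probe $(b,y)$ of size $q\le2q_{\ell+1}\le\kappa$.

**Step 1: Cutting the link.** The $d$ coordinates of $(v_{\ell+1},y_1,\dots,y_q)$ are i.i.d. centered Gaussian vectors in $\mathbb R^{q+1}$. In each coordinate, $\mathrm{Cov}(y)\succeq I_q$ and $|\mathrm{Cov}(v_{\ell+1},y_s)|\le A/d$. Gaussian regression on $y$ therefore gives
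$$v_{\ell+1}=\rho\zeta+\sqrt{1-\rho^2}\,v',\qquad0\le\rho\le A\sqrt{\kappa/d},$$
where $\zeta,v'\sim\mathcal N(0,I_d/d)$. The three objects $v'$, $y$ and $(v_1,\dots,v_\ell,X^{(\ell)})$ are independent.

Put $\nu'=a_\ell(v_\ell+v')$ and $u=\nu_\ell-\nu'$. Except with probability $2e^{-d/2}$, we have $\|\zeta\|,\|v'\|\le2$. Since $A\ge\lambda^4$, this gives
$$\|u\|\le4A\rho\le4\sqrt\kappa\,A^{-5/2}\le\lambda^{-9}.\tag{5}$$
Define $X'$ in the same way as $X^{(\ell+1)}$, but with $\nu'$ in place of $\nu_\ell$. Then $X'$ is independent of the probe.

**Step 2: The probe is rarely pivotal at $X'$.** Given its directions, $X'$ has i.i.d. columns with a law $F\ge\frac12\mathcal N(0,I_d)$. Lemma A.4 applies to a probe drawn from $F$. A probe of independent standard Gaussian vectors is therefore pivotal with probability at most $2^qN^{1/\kappa-q}$.

For the actual probe, each coordinate has a covariance matrix with eigenvalues $1+e_1,\dots,1+e_q$, where $0\le e_i\le2\kappa A^2/d$. Let $\Lambda$ be the density of $y$ relative to the standard Gaussian law, and let $\theta=\kappa^2$. Under the standard Gaussian law, direct integration gives
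$$\mathbb E\Lambda^\theta=\prod_{i=1}^q\Big[(1+e_i)^{\theta-1}\big(1-(\theta-1)e_i\big)\Big]^{-d/2}=\exp\big(O(\kappa^7A^4/d)\big)\le2.$$
Hölder's inequality now yields
$$\mathbb P(\text{pivotal at }X')\le2\big(2^qN^{1/\kappa-q}\big)^{1-1/\theta}\le N^{3/\kappa-q}.\tag{6}$$

**Step 3: Restoring the link by biasing switches.** Starting from $X^{(\ell)}$, give each position $j$, with probability $2p_\ell$, a candidate $\nu'+g_j$ with fresh standard Gaussian $g_j$. Independent fair switches produce $X'$.

Alternatively, turn switch $j$ on with probability
$$\beta_j=\tfrac12\exp\big(\langle u,g_j\rangle-\|u\|^2/2\big)$$
if (5) holds and $|\langle u,g_j\rangle|\le\|u\|\log N$, and with probability $\beta_j=\frac12$ otherwise. With $\delta=\lambda^{-3}$, we always have $|\beta_j-\frac12|\le\delta/2$.

The exponential factor is the density ratio of $\mathcal N(\nu_\ell,I_d)$ to $\mathcal N(\nu',I_d)$. The biased switches therefore produce $X^{(\ell+1)}$, jointly with the probe, up to total variation distance
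$$2e^{-d/2}+4Ne^{-(\log N-1)^2/2}\le N^{-2\kappa}.\tag{7}$$

**Step 4: Applying the induction hypothesis.** Condition on the probe. By Step 1, $X^{(\ell)}$ and the candidates of Step 3 have the law of the level-$\ell$ experiment with the candidates of higher types discarded.

For each $U\subseteq[q]$, replace $\psi_{b_s}$ by the constant $\psi_{b_s}(y_s)$ for all $s\in U$. This gives another selection network, to which $(\mathrm J_\ell)$ applies. Hence, except with probability
$$2^qN^4p^{q_\ell}\le2^qN^{-(2-\varepsilon)q_{\ell+1}},\tag{8}$$
all views of round at most $\ell$, in all $2^q$ networks, depend on at most $q_\ell\le\kappa/2$ switches. The inequality in (8) follows from (1). This event does not involve the settings of the switches.

**Step 5: Comparing fair and biased switches.** Fix everything except the switch settings, within the event of Step 4.

The gate $f$ is a tuple of at most $S$ selections. The probe is pivotal exactly when, for each $s\in[q]$, one of these selections differs between the networks indexed by $U_s$ and $U_s\cup\{s\}$, for some $U_s\subseteq[q]$. Pivotality is thus a union of at most $(S2^q)^q\le N^{1/\kappa}$ events $E$, each determined by $2q$ selections.

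Both laws of the switches can be generated from the same $\delta$-restriction. For the fair law, fill in the free variables uniformly. For the biased law, turn a free switch $j$ on with probability $\frac12+(\beta_j-\frac12)/\delta\in[0,1]$.

Let $t=\lceil\kappa^{-3}\log_2N\rceil$. By Lemma A.2, the $2q$ selections that determine $E$ all have trees of depth less than $t$, except with probability
$$2q(9\delta\kappa)^t\le2\kappa\,2^{-2\kappa^4t}\le2\kappa N^{-2\kappa}.$$
When they do, the restricted event $E$ has a decision tree of depth at most $2qt$. It is then either empty or has fair probability at least $2^{-2qt}\ge N^{-1/\kappa}$. Therefore
$$\mathbb P_{\rm biased}(E)\le N^{1/\kappa}\,\mathbb P_{\rm fair}(E)+2\kappa N^{-2\kappa}.$$

Each $E$ implies pivotality. Sum over the events $E$, average over the variables we fixed, and apply (6), (7) and (8):
$$\mathbb P(\text{pivotal at }X^{(\ell+1)})\le N^{5/\kappa-q}+N^{1-2\kappa}+2^qN^{-(2-\varepsilon)q_{\ell+1}}.$$
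Since $5/\kappa\le\varepsilon/20$ and $q\le\kappa$, this proves $(\mathrm P_{\ell+1})$ and completes the induction. ∎

### B.4 Proof of Theorem 3.3

Let $L=\tau-1$, $\eta=1/\log N$ and $\varphi=N^{-\varepsilon/4}$. As in B.2, take $X=X^{(\tau+1)}$. Let $I$ be the set of positions of type $\tau$.

Apply Lemma A.3. Its input condition holds with high probability, and hence so does
$$\max_i\|h_i^L-\hat h_i\|_1\le\eta.\tag{9}$$
Give token $i$ the *color* $a\in\{1,2\}$ if $\|\hat h_i-\mathbf e_a\|_1\le2\eta$, where $\mathbf e_a$ is the $a$-th basis vector. Give it color $0$ otherwise. Fix $v_{-1}$, $v_0$ and the randomness of the selection network. The color of $i$ is then a function of $Y_i^L$. The estimates below are uniform in what we have fixed.

We realize $X$ within the level-$L$ experiment. Turn on each candidate of type $\tau$ with probability $1/2$, and each candidate of type $\tau-1$ with probability $(1-p)/2$.

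Let $D_i$ be the set of switches on which $Y_i^L$ depends. If it is nonempty, it is a pivotal set. By (4), Lemma 3.6 and $\varepsilon q_L\ge6$,
$$\mathbb P(|D_i|\ge s)\le N^{\varepsilon/4}p^s+N^{-2}\le2N^{\varepsilon/4}p^s,\qquad s=1,2.\tag{10}$$

**Most points of $I$ receive a common color.** For $i\in I$, let $X^{[i]}$ be the input with only switch $i$ on. Call $i$ *exceptional* if $|D_i|\ge2$, or if fewer than $2\varphi N$ tokens share the color of $i$ on input $X^{[i]}$.

By (10), the expected number of exceptions of the first kind is at most $2N^{1+\varepsilon/4}p^2=o(pN)$.

For the second kind, note that $X^{(L)}$ is independent of $\nu_\tau$. Given $i\in I$, the input $X^{[i]}$ is thus $X^{(L)}$ with column $i$ replaced by an independent $\mathcal N(0,(1+2A^2/d)I_d)$ vector. Its law is within $O(A^2/\sqrt d)+2p=o(1)$ of that of $X^{(L)}$ in total variation. On any input, at most $6\varphi N$ tokens have a color shared by fewer than $2\varphi N$ tokens. The expected number of exceptions of the second kind is therefore at most $pN(6\varphi+o(1))=o(pN)$.

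By Markov's inequality, (10) and binomial concentration, the following hold with high probability:

- $|I|=(1+o(1))pN$, and only $o(pN)$ points of $I$ are exceptional;
- at most $\varphi N$ tokens $j$ have $D_j\ne\emptyset$.

A view contains the token's own input, so $i\in D_i$ almost surely for $i\in I$. A non-exceptional $i\in I$ therefore has $D_i=\{i\}$, and has the same color on $X$ as on $X^{[i]}$. At most $\varphi N$ tokens change color between these two inputs. So on input $X$, at least $\varphi N$ tokens share the color of $i$.

**The loss.** Fix either matching of labels, and let $\mathbf e_a$ be the target output for points outside $I$. There are two cases.

- Some color other than $a$ has at least $\varphi N$ tokens. At least $\varphi N/2$ of them lie outside $I$, and by (9) each has $\ell_1$ error at least $\eta$. The loss is at least $\eta\varphi/2\ge2p$.
- Otherwise, every non-exceptional $i\in I$ has color $a$. By (9), its output is within $3\eta$ of $\mathbf e_a$, so its $\ell_1$ error is at least $2-3\eta$. The loss is at least $(2-o(1))p$.

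The loss of $T$ does not depend on the auxiliary randomness, so the theorem follows. ∎

### B.5 Proof of Proposition 3.4

Let $c=(pN)^{-1}\sum_jX_j$. With high probability,
$$\|c-\nu_\tau\|\le C\Big(\frac{A\log N}{\sqrt{pN}}+\frac{Ad^{3\tau}}{pN}+\frac{\sqrt{dN}}{pN}\Big)=O(1/d),$$
because $\varepsilon<1/2$ and $d$ is polylogarithmic. The three terms come from the size of the second cluster, the lower types and the Gaussian noise.

A uniform softmax head computes $c$ with a value matrix of norm $1/p$. An un-normalized head whose query and key read the constant row computes $c$ with a value matrix of norm $1/(pN)$.

The centroids $(0,c)$ satisfy (3) with $\ell=\tau+1$. Their nearest-centroid labels therefore equal $z$, with margin at least 1. The three FC layers of B.1 output these labels with polylogarithmic norm. ∎
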